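# A Threshold for Privacy Amplification in Distribution Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling makes a differentially private tester $A$ times more private at the cost of $A$ times more samples. The private closeness and independence testers of Aliakbarpour, Diakonikolas, Kane and Rubinfeld do much better: apart from a term at most logarithmic in the domain size, their cost grows only as $\sqrt A$. We study how far this saving extends to other properties.

We construct a property over a domain of size $n$ for which privacy is free down to a level $\xi_0$. Below that level, subsampling is optimal up to constants for all $A\le\sqrt{\ln n/\xi_0}$. We then show that this range is essentially the longest possible. Beyond it, every $\xi_0$-private tester can be amplified with $O(A^{3/5})$ dependence on $A$, by an inefficient procedure that doubles the distance parameter. The two thresholds agree up to a factor $\sqrt{\ln s}$ when the original sample size $s$ is at least a fixed polynomial in the inverse distance and privacy parameters and $n\ge s^3$. They agree up to a constant if also $\ln n\ge\ln^2 s$.

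## 1 Introduction

A distribution tester draws samples from an unknown distribution and decides whether it has a property $\mathcal P$ or is $\epsilon$-far from having it. When the samples are records of individuals, the decision should also be $\xi$-differentially private. We write $N_{\mathcal P}(\epsilon,\xi)$ for the number of samples this requires, and we ask how fast it can grow as $\xi$ decreases.

The standard answer comes from subsampling: a $\xi_0$-private tester with $s$ samples yields a $\xi$-private tester with $O(s\xi_0/\xi)$ samples. Aliakbarpour, Diakonikolas, Kane and Rubinfeld [ADKR19] obtain much smaller bounds for properties that reduce suitably to closeness testing, by averaging a statistic over all permutations of the samples. For constant $\epsilon$ and $n_1\ge n_2$, they test independence over $[n_1]\times[n_2]$ with
$$O\Big(n_1^{2/3}n_2^{1/3}+\sqrt{n_1n_2\log n_1/\xi}+(\log n_1)/\xi\Big)$$
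samples. This bound has the shape
$$s+s\sqrt{\xi_0/\xi}+\mathrm{polylog}(n)/\xi, \tag{1}$$
where $s$ is the non-private cost and $\xi_0$ is the level down to which privacy is free. At constant $\epsilon$, the optimal bounds for identity and closeness testing have the same shape [ASZ18, Zha21].

One may hope that a better general reduction would give (1) for every property. Failing that, one may hope that subsampling can always be beaten, except where the elementary $1/(\epsilon\xi)$ cost of testing a coin dominates. We show that neither is true, and we locate the point where the second becomes true.

### 1.1 Our Contributions

We measure the worst-case cost of passing from privacy $\xi_0$ to privacy $\xi$ by
$$R:=\sup\Big\{\frac{N_{\mathcal P}(\epsilon,\xi)}{s}\ :\ \mathcal P\text{ is a property over }[n]\text{ with }N_{\mathcal P}(\epsilon/2,\xi_0)\le s\Big\}.$$

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that the following holds. Let $0<\epsilon\le 1/200$, $0<\xi\le\xi_0\le1$, $s\ge C/(\epsilon^2\xi^4)$ and $n\ge s^3$. Put*
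$$A=\frac{\xi_0}{\xi},\qquad A_0=\sqrt{\frac{\ln n}{\xi_0}},\qquad A_1=\sqrt{\frac{\max\{\ln n,\ \ln^2 s\}}{\xi_0}}.$$
*Then*
$$c\,\min\{A,\ A^{1/3}A_0^{2/3}\}\ \le\ R\ \le\ C\,\min\{A,\ A^{3/5}A_1^{2/5}\}.$$

Thus $R=\Theta(A)$ for $A\le A_0$, while $R/A$ decays polynomially for $A\ge A_1$. Here $A_1\le A_0\sqrt{\ln s}$, and $A_1=A_0$ if $\ln n\ge\ln^2s$. Up to logarithmic factors, **subsampling is optimal in the worst case exactly when $\xi\ge\xi_0^{3/2}$.**

**An example (Theorem 3.1).** A single property witnesses the whole range $A\le A_0$. For instance, for constant $\epsilon\le1/200$, there is a property over $[n]$ with
$$N_{\mathcal P}(\epsilon,\xi)=\Theta\big(n^{1/3}+n^{2/9}/\xi\big)\qquad\text{for all }\xi\ge n^{-1/6}.$$
This violates (1) by a polynomial factor. Yet the core of its tester is one closeness test, run on a relabeling of the samples that is read from the data.

**A general amplifier (Theorem 4.1).** The upper bound averages the given tester over permutations and releases the noisy distance to the datasets on which that average is large. It requires no structure from the property.

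The exact rate beyond the threshold remains open: we obtain the exponents $1/3$ and $3/5$. Our amplifier is not computationally efficient, and our example is built for the purpose.

### 1.2 Related Work

Amplification by subsampling goes back to [KLNRS11] and was analyzed tightly in [BBG18]. That analysis concerns the subsampled mechanism itself, whereas our lower bound applies to every tester for the property. The generic $O(s/\xi)$ bound for privatizing a tester appears in [CDK17]. Better bounds are known for particular problems [CDK17, ADR18, ASZ18, ADKR19, Zha21], and the cost of testing two simple hypotheses is characterized in [CKMSU19]. Canonne and Sun [CS24] ask whether subsampling can be improved for closeness testing with two different privacy levels. We study the analogous question for one source and all properties.

The closest work to our upper bound is by Blanc and Valiant [BV24]. They show that $s$ points drawn from an adaptively corrupted sample of size $O(s^4\log^2n)$ resemble a mixture of i.i.d. samples from corrupted distributions. We use their idea of building the mixture by conditioning on part of the sample. The underlying entropy argument is that of correlation rounding and finite de Finetti theorems [RT12, BH17, BGK24]. We add a way of splitting the simulation error into a part measured in Hamming distance, which the given tester's privacy absorbs, and a much smaller part measured in total variation. Releasing a noisy distance to a set of datasets is standard [DL09].

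Our example uses several known ingredients. Placing a certificate in a low-weight part of the input is an idea of Fischer and Fortnow [FF06]. The closeness statistic is from [CDVV14], and heavy elements serve as noise as in the lower bounds of [CDVV14, DK16]. The bounded sensitivity of that statistic and the coupling method for private lower bounds are from [ASZ18].

## 2 Preliminaries

A property $\mathcal P$ is a set of distributions over $[n]$, where $n\ge2$. A distribution is *$\epsilon$-far* from $\mathcal P$ if its total variation distance $d_{TV}$ from every member is at least $\epsilon$. An *$\epsilon$-tester* accepts members and rejects $\epsilon$-far distributions, each with probability at least $2/3$.

We write $d_H$ for the Hamming distance between datasets. An algorithm is *$\xi$-private* if replacing one sample changes the probability of each output by a factor of at most $e^{\xi}$. The least sample size of a $\xi$-private $\epsilon$-tester is $N_{\mathcal P}(\epsilon,\xi)$.

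A function has *sensitivity* $\Delta$ if it is $\Delta$-Lipschitz with respect to $d_H$. Adding Laplace noise $\mathrm{Lap}(\Delta/\xi)$ to such a function is $\xi$-private. Conversely, the acceptance probability of a $\xi$-private algorithm has sensitivity $1-e^{-\xi}\le\xi$.

Entropies are in nats. We use the inequalities $d_{TV}\le\sqrt{\mathrm{KL}/2}$ and $d_{TV}\le\frac12\sqrt{\chi^2}$.

## 3 A Property for Which Subsampling Is Optimal

This section gives the lower bound. The reader may take $d=\ln n$.

**Theorem 3.1.** *There are absolute constants $c_0,C_0>0$ such that the following holds. Let $0<\epsilon\le1/200$, $0<\xi_0\le1$, $3\ln s\le d\le\ln n$, and*
$$s\ge C_0\Big(\xi_0^{-5/2}\sqrt d+\frac1{\epsilon\xi_0}\Big).$$
*There is a property $\mathcal P$ over $[n]$ such that:*

- *$N_{\mathcal P}(\epsilon/2,\xi_0)\le s$.*
- *Every $\epsilon$-tester, private or not, needs $c_0s$ samples.*
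- *$N_{\mathcal P}(\epsilon,\xi)\ge c_0\,s\,\min\{\xi_0/\xi,\ \sqrt{d/\xi_0}\}$ for every $\xi>0$.*

The idea is that about $1/\xi_0$ of every $s$ samples spell out a key of length about $d/\xi_0$. The key tells the tester which two distributions to compare. A $\xi$-private tester cannot use the key until it has about $1/\xi$ key samples, which takes $s\xi_0/\xi$ samples in all. Until then it must search over keys. We arrange that $Ks$ samples carry only $O(K^2)$ nats of evidence for the correct key, so the search fails until $K^2\approx d/\xi_0$.

**Parameters.** Let $D$ be a sufficiently large absolute integer constant, and take $C_0$ large in terms of $D$. Set
$$r=\lceil1/\xi_0\rceil,\quad b=\Big\lfloor\frac{s}{2D^2}\Big\rfloor,\quad T=Db,\quad K=\frac{\sqrt{rd}}8,\quad m=\Big\lceil\frac{b^2}r\Big\rceil,\quad M=K^2r^2 .$$
The hypotheses give
$$b\ge\max\{8Kr^2,\ Dr/\epsilon\},\qquad K\ge20,\qquad m\ge\max\{T,\ 40M,\ 100rd\}. \tag{2}$$

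Let $\mathbb F$ be a field whose size is a power of two in $[e^{d/2}/2,\ e^{d/2}]$, and fix $8r$ evaluation points in it. A *key* is a polynomial $\theta$ over $\mathbb F$ of degree less than $4r$. The set $\mathcal K$ of keys satisfies $e^{rd}\le|\mathcal K|\le e^{2rd}$. Each key has a codeword $c(\theta)\in\{\pm1\}^m$, to be chosen in Lemma 3.3.

**The domain.** It contains:

- two symbols $\bot$ and $\star$;
- the *key symbols* $(i,z)$, where $i$ is an evaluation point and $z\in\mathbb F$;
- $m$ *cells*, where cell $x$ consists of the four symbols $(x,1,\pm1)$ and $(x,2,\pm1)$.

These number at most $e^d\le n$. Any remaining elements of $[n]$ are unused.

**The instances.** Draw a uniform key $\theta$ and uniform signs $\sigma\in\{\pm1\}^m$. Declare each cell *heavy* independently with probability $M/m$, and *light* otherwise. Under the *yes prior* set $w=c(\theta)$. Under the *no prior* draw $w\in\{\pm1\}^m$ uniformly and independently. Define a measure $\mu$ with:

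- mass $1$ on $\bot$;
- mass $1/b$ on each of the $8r$ symbols $(i,\theta(i))$;
- mass $1/m$ on each of $(x,1,\sigma_x)$ and $(x,2,\sigma_xw_x)$, for each light cell $x$;
- mass $1/(Kb)$ on each symbol of each heavy cell.

The instance is $\mu$ normalized to be a distribution. Call it *regular* if at most $2M$ cells are heavy. By (2), the total mass of $\mu$ is then in $[1,5]$.

A *yes-instance* is a regular instance with $w=c(\theta)$. A *no-instance* is a regular instance whose $w$ differs from every codeword in at least $m/4$ places. Regularity fails with probability at most $1/M$, by Chebyshev's inequality. A uniform $w$ violates the distance condition with probability at most $e^{2rd-m/8}$, by Hoeffding's inequality. So each prior produces an instance of its own kind with probability at least $0.99$.

We need two lemmas, which we prove in Sections 3.1 and 3.2.

**Lemma 3.2.** *For any choice of codewords there is a function $\varphi:[n]^{2T}\to[0,1]$ of sensitivity $1/r$, unchanged when a $\bot$ is replaced by $\star$, such that $\Psi(p):=\mathbf E_{X\sim p^{2T}}[\varphi(X)]$ satisfies:*

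- *Completeness case: $\Psi(p)\ge0.9$ if $p$ is a yes-instance.*
- *Soundness case: $\Psi(p)\le0.1$ if $p$ is within distance $1/200$ of a no-instance.*

**Lemma 3.3.** *The codewords can be chosen so that the following holds. Draw an instance from one of the two priors, and then draw $N$ samples from it.*

*(a) If $N\le b/200$, the two laws of the dataset are within distance $0.05$.*

*(b) If $N\le Kb/2$, they are within distance $0.05$ after every key symbol is replaced by a blank.*

**Proof of Theorem 3.1:** Define the score $\Sigma(p)=\Psi(p)+p(\star)/(2\epsilon)$ and the property
$$\mathcal P=\{p:\ p(\bot)=0\}\ \cup\ \{p:\ \Sigma(p)\ge0.9\}.$$
Every yes-instance lies in $\mathcal P$. A no-instance $q$ has $q(\bot)\ge1/5$ and $q(\star)=0$. Hence any $p$ with $d_{TV}(p,q)<\epsilon$ has $p(\bot)>0$ and $\Sigma(p)\le0.6$. So $q$ is $\epsilon$-far from $\mathcal P$.

*The private tester.* Suppose $p$ is $\epsilon/2$-far from $\mathcal P$. Then $p(\bot)\ge\epsilon/2$. Moving any mass $\gamma<\epsilon/2$ from $\bot$ to $\star$ raises the score by $\gamma/(2\epsilon)$ and does not enter $\mathcal P$. Therefore $\Sigma(p)\le0.65$.

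Draw $s'=2DT\le s$ samples and split them into $D$ datasets of size $2T$. Let $\hat\Sigma$ be the average of $\varphi$ over these datasets, plus the empirical frequency of $\star$ divided by $2\epsilon$. It has mean $\Sigma(p)$. Since $\epsilon s'\ge Dr$, it has sensitivity at most $2/(Dr)$ and variance at most
$$\frac1{2D}+\frac{p(\star)}{2\epsilon^2s'}\le\frac{1+\Sigma(p)}D.$$
Accept if and only if
$$\hat\Sigma+\mathrm{Lap}(4/D)\ge0.8\qquad\text{or}\qquad\#\{\text{samples equal to }\bot\}+\mathrm{Lap}(2r)\le\epsilon s'/4 .$$
Each comparison is $1/(2r)$-private, so the tester is $\xi_0$-private. By Chebyshev's inequality it errs with probability $O(1/D)$ in each of the three cases: $p(\bot)=0$; $\Sigma(p)\ge0.9$; and $p(\bot)\ge\epsilon/2$ with $\Sigma(p)\le0.65$.

*The lower bounds.* The acceptance probabilities of any $\epsilon$-tester under the two priors differ by at least $0.31$. By Lemma 3.3(a), it uses more than $b/200$ samples.

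Now suppose that the tester is $\xi$-private and uses $N\le Kb/2$ samples. By Lemma 3.3(b), we can couple the two datasets so that, with probability at least $0.95$, they differ only at positions where both hold key symbols. The expected number of key symbols is at most $8rN/b$. Since the acceptance probability has sensitivity $\xi$,
$$0.31\le0.05+8\xi rN/b .$$
Thus $N_{\mathcal P}(\epsilon,\xi)\ge\min\{Kb/2,\ b/(32r\xi)\}$, as claimed. ∎

### 3.1 The Keyed Closeness Test Has a Large Margin

**Proof of Lemma 3.2:** Write a dataset as $X=(X^1,X^2)$, with $T$ samples in each half. Given a key $\theta$, assign the sign $y$ to the symbol $(x,1,y)$ and the sign $-c_x(\theta)y$ to the symbol $(x,2,y)$. Let $n_x$ be the number of samples of $X^2$ in cell $x$, and let $S_x$ be the sum of their signs. Put
$$Z_\theta=\sum_{x:\,n_x\ge1}\frac{S_x^2-n_x}{n_x},\qquad G=\#\{x:\ n_x\ge2\}.$$
Let $\delta_x$ be the mean sign of a sample conditioned on lying in cell $x$. Given the counts $(n_x)$, the signs are independent. Lemma 6.1 then gives
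$$\mathbf E[Z_\theta\mid(n_x)]=V:=\sum_x(n_x-1)_+\,\delta_x^2,\qquad\mathbf{Var}[Z_\theta\mid(n_x)]\le2G+4V. \tag{3}$$
The same lemma shows that $Z_\theta$ has sensitivity at most $6$. The count $G$ has sensitivity $1$.

Set $G_0=1800D^2r^2$ and $Z_0=D^{3/2}r$. Let $\mathsf{Acc}$ be the set of datasets for which some key $\theta$, called a *witness*, satisfies:

1. all key symbols in $X^1$ lie on the graph of $\theta$, and at least $6r$ distinct ones occur;
2. $G\le G_0$;
3. $Z_\theta\le Z_0$.

Define $\varphi(X)=\max\{0,\ 1-d_H(X,\mathsf{Acc})/r\}$, which has sensitivity $1/r$. Swapping $\bot$ and $\star$ at one position is an isometry that preserves $\mathsf{Acc}$, so it preserves $\varphi$.

**Completeness case.** We use the key of the instance as the witness. Each of its key symbols is absent from $X^1$ with probability at most $e^{-D/5}$. By Markov's inequality, condition 1 fails with probability at most $4e^{-D/5}$. Counting colliding pairs gives
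$$\mathbf E[G]\le\frac{T^2}2\Big(\frac4m+\frac{32M}{K^2b^2}\Big)\le18D^2r^2,$$
so condition 2 fails with probability at most $0.01$. Every $\delta_x$ is zero. By (3), the probability that condition 2 holds and condition 3 fails is at most $2G_0/Z_0^2=3600/D$. Hence $\Psi(p)\ge0.9$.

**Soundness case.** Let $d_{TV}(p,q)\le1/200$ for a no-instance $q$. Suppose $X$ is within distance $r$ of a member of $\mathsf{Acc}$ with witness $\theta$. Then $X^1$ has at least $5r$ distinct key symbols on the graph of $\theta$ and at most $r$ off it. Two keys with this feature agree at $4r$ points and are therefore equal. So $X^1$ determines the only possible witness.

Condition on $X^1$, which is independent of $X^2$. It now suffices to show, for each fixed $\theta$, that the event
$$G\le G_0+r\quad\text{and}\quad Z_\theta\le Z_0+6r \tag{4}$$
has probability at most $0.1$.

At least $m/4-2M\ge m/5$ light cells have $w_x\ne c_x(\theta)$. In each of them, $q$ puts mass at least $2/(5m)$ on one sign and none on the other. Call such a cell *good* if the $\ell_1$ difference between $p$ and $q$ on it is at most $1/(10m)$. Since $\|p-q\|_1\le1/100$, at least $m/10$ cells are good. A good cell has $p$-mass at least $0.3/m$ and $|\delta_x|\ge1/2$. As $T\le m$, it satisfies
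$$\Pr[n_x\ge2]\ge\binom T2\Big(\frac{0.3}m\Big)^2\Big(1-\frac{0.3\,T}m\Big)\ge\frac{T^2}{50m^2}.$$

The number of good cells with $n_x\ge2$ therefore has mean at least $D^2r/1000$. Multinomial counts are negatively associated [JP83], so the indicators $\mathbf 1[n_x\ge2]$ have nonpositive covariances. The variance of this number is thus at most its mean. It follows that $V\ge D^2r/8000$ with probability $1-O(D^{-2})$.

For such counts and large $D$, we have $Z_0+6r\le V/2$. By (3), event (4) has conditional probability at most
$$\frac{8(G_0+r)}{V^2}+\frac{16}V=O(D^{-2}).$$
Hence $\Psi(p)\le0.1$. ∎

### 3.2 Bounding the Evidence in the Cells

**Proof of Lemma 3.3:** We first Poissonize. For $0<\nu\le Kb$, let each symbol $z$ occur $\mathrm{Poi}(\nu\mu(z))$ times, independently given $\mu$. Let $P_\pm$ be the law of the four counts in a cell given $w_x=\pm1$, averaged over $\sigma_x$ and over whether the cell is heavy. Write
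$$P_0=\tfrac12(P_++P_-),\qquad P_\pm=(1\pm\psi)P_0,\qquad\kappa=\mathbf E_{P_0}[\psi^2].$$
Given $\theta$, the cells are independent. Cell $x$ has law $P_{c_x(\theta)}$ under the yes prior and $P_0$ under the no prior.

Put $\lambda=\nu/m$ and $a=\nu/(Kb)\le1$. The laws $P_+$ and $P_0$ differ only on outcomes that consist of $i\ge1$ copies of one symbol $(x,1,y)$ and $i'\ge1$ copies of one symbol $(x,2,y')$. On such an outcome,
$$|P_+-P_0|\le\frac{\lambda^{i+i'}}{4\,i!\,i'!},\qquad P_0\ge\frac Mm\cdot\frac{e^{-4}a^{i+i'}}{i!\,i'!},$$
where the second bound counts only heavy cells. By (2), $\lambda^2/a\le(Kr/b)^2\le1$. Summing over $i$, $i'$ and the four pairs $(y,y')$ gives
$$m\kappa\le\frac{e^4m^2}{4M}\big(e^{\lambda^2/a}-1\big)^2\le\frac{e^4m^2\lambda^4}{Ma^2}\le e^4\Big(\frac\nu b\Big)^2. \tag{5}$$

For (a), take $\nu=b/100$ and condition on $\theta$. The counts outside the cells have the same law under both priors and are independent of the cells. The $\chi^2$ divergence is $(1+\kappa)^m-1\le0.006$, so the distance is at most $0.04$. This holds for any codewords.

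For (b), take $\nu=Kb$. The numbers of blanks and of $\bot$'s have the same law under both priors and are independent of the cells. For the cells, with $\theta,\theta'$ independent uniform keys,
$$1+\chi^2=\mathbf E_{\theta,\theta'}\Big[\prod_{x=1}^m\big(1+\kappa\,c_x(\theta)c_x(\theta')\big)\Big].$$
If the codewords are independent and uniform, each term with $\theta\ne\theta'$ has mean $1$. By (5), some choice of codewords therefore has
$$\chi^2\le\frac{e^{m\kappa}}{|\mathcal K|}\le\exp\big(e^4K^2-rd\big)\le e^{-rd/8}.$$
The distance is again at most $0.04$.

Finally, order the Poisson points uniformly at random and keep the first $N\le\nu/2$. The total mass of $\mu$ is at least $1$, so there are too few points with probability at most $4/\nu$. Otherwise the kept points are i.i.d. from the instance. The fixed-size laws are thus within distance $0.04+8/\nu\le0.05$. ∎

## 4 Amplifying Any Tester via Sample Permutations

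This section shows that no property can resist much longer than our example.

**Theorem 4.1.** *Let $0<\epsilon\le1$, $0<\xi\le\xi_0\le1$ and $s\ge2$. Let $\mathcal P$ be any property over $[n]$ with $N_{\mathcal P}(\epsilon/2,\xi_0)\le s$. Then $N_{\mathcal P}(\epsilon,\xi)=O(s\xi_0/\xi)$, and also*
$$N_{\mathcal P}(\epsilon,\xi)=O\left(s\,\frac{(\xi_0\ln n)^{1/4}}{\xi^{1/2}}+s\,\min\Big\{\frac{(\xi_0\ln s)^{2/5}}{\xi^{3/5}},\ \sqrt{\frac{\ln s}\xi}\Big\}+\frac{\ln(ns)}{\epsilon^2\xi}\right).$$
*The last term may be omitted if $s\ge1/(\epsilon^2\xi)$.*

A majority vote over disjoint batches preserves $\xi_0$-privacy. After multiplying $s$ by a constant, we may therefore assume that the given tester errs with probability at most $0.01$. Let $f:[n]^s\to[0,1]$ be its acceptance probability, and let $F(p)=\mathbf E_{X\sim p^s}[f(X)]$. For a dataset $Y$ of size $N=Ks$, average over a uniform permutation $\pi$:
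$$\bar f(Y)=\mathbf E_\pi\big[f(Y_{\pi(1)},\dots,Y_{\pi(s)})\big].$$

> **Algorithm 1** (input $X\in[n]^N$)
> 1. Set $k=\lceil4/\xi\rceil$ and $\mathcal X^*=\{Y\in[n]^N:\ \bar f(Y)\ge0.9\}$.
> 2. Compute $W=\min\{k,\ d_H(X,\mathcal X^*)\}$.
> 3. Accept if and only if $W+\mathrm{Lap}(1/\xi)\le k/2$.

To analyze it, we show that a sample with $k$ edits looks, to $f$, like an unedited sample from a nearby distribution. The proof is in Section 4.1.

**Lemma 4.2.** *Let $f:[n]^s\to[0,1]$ have sensitivity $\xi_0$. Let $N=Ks$ with $K$ a multiple of $4$, and let $1\le k\le N$. Put $j=k/K$ and $\eta=k/N$. Fix $L\ge\ln(e/\eta)$ and integers $1\le u\le k$ and $1\le\tau\le K/4$, and put*
$$\ell=u\ln n+\tau jL.$$
*Let $X\sim q^N$, and let $Y$ be any function of $X$ with $d_H(X,Y)\le k$. There is a random distribution $\tilde q$ such that $\mathbf E[d_{TV}(\tilde q,q)]\le\eta+\sqrt{\ell/N}$ and*
$$\big|\mathbf E[\bar f(Y)]-\mathbf E[F(\tilde q)]\big|\le\frac{\xi_0j^2}{2u}+\min\{2\xi_0j,\sqrt j\}\sqrt{\frac L\tau}+\frac{2\sqrt\ell}K. \tag{6}$$

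**Proof of Theorem 4.1:** The statistic $W$ has sensitivity $1$, so the algorithm is $\xi$-private. When $W$ is $0$ or $k$, the noise crosses the threshold with probability at most $e^{-2}/2<0.07$.

**Completeness case.** If $p\in\mathcal P$, then $\mathbf E[\bar f(X)]\ge0.99$. By Markov's inequality, $W=0$ with probability at least $0.9$.

**Soundness case.** Let $q$ be $\epsilon$-far, and let $Y$ maximize $\bar f$ among datasets within distance $k$ of $X$. It suffices to show that
$$\mathbf E[\bar f(Y)]\le0.11, \tag{7}$$
because then $\Pr[W<k]\le0.11/0.9$.

Put $j=k/K$ and $g=\xi_0j$. A given position is among the first $s$ with probability $1/K$, so $\bar f$ has sensitivity $\xi_0/K$. Hence (7) holds whenever $g\le1/10$. This proves the bound $O(s\xi_0/\xi)$.

For the second bound, let $L=\ln(30s)$ and let $C$ be a large constant. Take $K$ to be the least multiple of $4$ with
$$K\ge C\Big[(\xi_0\ln n)^{1/4}k^{1/2}+\min\{(\xi_0L)^{2/5}k^{3/5},\ (kL)^{1/2}\}+\frac{k(\ln n+L)}{\epsilon^2s}\Big]. \tag{8}$$
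We may assume $g>1/10$. Then $j>1/10$, and so $L\ge\ln(e/\eta)$. We apply Lemma 4.2 with
$$u=\lceil100gj\rceil,\qquad\tau=\min\{K/4,\ \lceil10^4g^2L\rceil\}.$$

The first term of (8) gives $K\ge(C/2)\sqrt{\xi_0k}$. Hence $K\ge C$ and $g\le4K/C^2$, so $u\le200gj\le k$. The first two terms of (8) give, respectively,
$$u\ln n\le\frac{200\,\xi_0k^2\ln n}{K^2}\le\frac{K^2}{C^2},\qquad\tau jL\le\min\Big\{\frac{2\cdot10^4\,\xi_0^2k^3L^2}{K^3},\ \frac{kL}4\Big\}\le\frac{K^2}{C^2}.$$
We can now bound the three errors in (6):

- The first is $gj/(2u)\le1/200$.
- The second is at most $1/50$ if $\tau\ge10^4g^2L$. Otherwise $\tau=K/4$, and it is at most $\sqrt{\tau jL}/\tau\le4/C$.
- The third is at most $3/C$.

We also have $\ell\le k(\ln n+L)$. The last term of (8) therefore gives $\eta+\sqrt{\ell/N}\le2\epsilon/\sqrt C$.

If $s\ge1/(\epsilon^2\xi)$, this bound holds without that term. Indeed, then $k\le5\epsilon^2s$, and $g>1/10$ gives $K<10k\le50\epsilon^2s$. Hence $\eta\le5\epsilon^2/C$ and $\ell/N\le2K/(C^2s)\le100\epsilon^2/C^2$. In either case $k\le N$, as the lemma requires.

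By Markov's inequality, $d_{TV}(\tilde q,q)\le\epsilon/2$ except with probability $4/\sqrt C$. When this holds, $\tilde q$ is $\epsilon/2$-far and $F(\tilde q)\le0.01$. Adding the errors proves (7) for large $C$. ∎

### 4.1 Simulating an Edited Sample

We make three things independent in turn: the inserted values, the positions of the edits, and the original samples. The sensitivity of $f$ absorbs most of the error in the first two steps. These steps reveal only $\ell$ nats, which makes the third step cheap.

**Proof of Lemma 4.2:** Rename the two datasets $X^0$ and $Y^0$. Choose, as a function of $X^0$, a set $I$ of exactly $k$ positions that contains all the edits. For a uniform permutation $\pi$, put
$$X_a=X^0_{\pi(a)},\qquad B_a=\mathbf 1[\pi(a)\in I].$$
Independently of $\pi$, choose a uniform $u$-subset $S\subseteq I$. Let $\rho$ be the empirical distribution of $(Y^0_i)_{i\in S}$.

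Then $X\sim q^N$ and $\mathbf E[B_a]=\eta$, and the pairs $(X_a,B_a)$ are exchangeable given $\rho$. Let $\mathcal F_t$ consist of $\rho$ and the first $t$ pairs.

The entropies $\alpha_t=H(B_{t+1}\mid\mathcal F_t,X_{t+1})$ are nonnegative, and they are nonincreasing by exchangeability. Also $\alpha_0\le H(B_1)\le\eta L$. So we can fix $t\in\{0,s,\dots,(\tau-1)s\}$ with
$$\alpha_t-\alpha_{t+s}\le\eta L/\tau. \tag{9}$$
Let $J=\{t+1,\dots,t+s\}$. For $x\in[n]^s$ and $v\in\{0,1\}^s$, let $\Phi(x,v,\rho)$ be the mean of $f$ after each entry of $x$ flagged by $v$ is replaced by an independent draw from $\rho$. This function takes values in $[0,1]$ and has sensitivity $\xi_0$ in $v$.

**Step 1: the inserted values.** We have $\mathbf E[\bar f(Y^0)]=\mathbf E[f((Y^0_{\pi(a)})_{a\in J})]$. Condition on $X^0$, on $B_J$, and on $\pi(a)$ for the unflagged $a\in J$. The indices at the flagged positions are then drawn from $I$ without replacement, and $S$ is still uniform.

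We can generate indices with this law as follows. Make independent uniform draws from $S$. Whenever a draw is an index already used, replace it by a uniform unused element of $S$, or of $I\setminus S$ once $S$ is exhausted. The $i$-th draw is replaced with probability at most $(i-1)/u$.

The number $Q$ of flags in $J$ is hypergeometric, so $\mathbf E[Q(Q-1)]\le j^2$. The expected number of replacements is thus at most $j^2/(2u)$, and
$$\big|\mathbf E[\bar f(Y^0)]-\mathbf E[\Phi(X_J,B_J,\rho)]\big|\le\frac{\xi_0j^2}{2u}.$$

**Step 2: the positions of the edits.** Put $h(x)=\Pr[B_{t+1}=1\mid\mathcal F_t,X_{t+1}=x]$, and set $h(x)=0$ if the conditioning event is null. For $a\in J$, put
$$\gamma_a=\Pr[B_a=1\mid\mathcal F_t,\ X_J,\ B_{t+1},\dots,B_{a-1}].$$
Write $\mathrm{kl}$ for the divergence between Bernoulli laws. By exchangeability,
$$\mathbf E[\mathrm{kl}(\gamma_a\|h(X_a))]=\alpha_t-H(B_a\mid\mathcal F_t,X_J,B_{t+1},\dots,B_{a-1}).$$
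Conditioning on all the other flags in $J$ lowers the last entropy to $\alpha_{t+s-1}$. By (9),
$$\mathbf E[\mathrm{kl}(\gamma_a\|h(X_a))]\le\eta L/\tau. \tag{10}$$

Given $\mathcal F_t$ and $X_J$, let $B'_a\sim\mathrm{Ber}(h(X_a))$ be independent. As in Marton's coupling [Mar86], generate $B_a$ and $B'_a$ from the same uniform variable, one position at a time. We have
$$\mathrm{kl}(y\|z)=\int_z^y\frac{y-x}{x(1-x)}\,dx\ge\frac{(y-z)^2}{2(y+z)}.$$
Both $\gamma_a$ and $h(X_a)$ have mean $\eta$. By Cauchy–Schwarz and (10),
$$\Pr[B_a\ne B_a']=\mathbf E|\gamma_a-h(X_a)|\le2\eta\sqrt{L/\tau}.$$
Since $s\eta=j$, replacing $B_J$ by $B'_J$ changes the mean of $\Phi$ by at most $2\xi_0j\sqrt{L/\tau}$. Summing (10) over $a\in J$ and applying Pinsker's inequality bounds the same change by $\sqrt{jL/\tau}$.

At this point, $f$ receives $X_J$ with each entry passed independently through the same channel. That channel replaces $x$ by a draw from $\rho$ with probability $h(x)$, and it is determined by $\mathcal F_t$.

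**Step 3: the original samples.** Let $\Gamma=(\rho,B_1,\dots,B_t)$. Its entropy is at most $u\ln n+t\eta L\le\ell$. For $t\le i<N$, let $\mu_i$ be the conditional law of $X_{i+1}$ given $(\Gamma,X_1,\dots,X_i)$, and put $\beta_i=\mathbf E[\mathrm{KL}(\mu_i\|q)]$. As $X\sim q^N$, the chain rule gives
$$\sum_{i=t}^{N-1}\beta_i=\sum_{i=t}^{N-1}I(X_{i+1};\Gamma\mid X_1,\dots,X_i)\le\ell .$$
The variables $X_{t+1},\dots,X_N$ are exchangeable given $\mathcal F_t$, so $(\mu_i)$ is a martingale. Hence for $i'\ge i$,
$$\mathbf E[\mathrm{KL}(\mu_{i'}\|\mu_i)]=\beta_{i'}-\beta_i .$$
In particular $\beta_i$ is nondecreasing, and so $\beta_i\le2\ell/N$ for $i\le N/2$. Since $t\le N/4$, one of the $K/4$ values $i=t,\ t+s,\ \dots,\ t+N/4-s$ satisfies $\beta_{i+s}-\beta_i\le8\ell/(NK)$. Fix such an $i$.

By exchangeability, we may replace $X_J$ by $(X_{i+1},\dots,X_{i+s})$. Given $(\Gamma,X_1,\dots,X_i)$, the expected divergence of this block's law from $\mu_i^{\,s}$ is
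$$\sum_{a=0}^{s-1}(\beta_{i+a}-\beta_i)\le\frac{8\ell}{K^2}.$$
Replacing the block by independent draws from $\mu_i$ therefore changes the mean of $f$ by at most $2\sqrt\ell/K$.

Let $\tilde q$ be the image of $\mu_i$ under the channel. The three steps together prove (6). The channel replaces a draw from $\mu_i$ with overall probability $\mathbf E[h(X_{i+1})]=\eta$. Moreover, $\mathbf E[d_{TV}(\mu_i,q)]\le\sqrt{\beta_i/2}\le\sqrt{\ell/N}$. These give the bound on $\mathbf E[d_{TV}(\tilde q,q)]$. ∎

## 5 Proof of Theorem 1.1

**Upper bound.** Since $s\ge1/(\epsilon^2\xi)$, Theorem 4.1 gives both $R=O(A)$ and
$$R=O\big(A^{1/2}A_0^{1/2}+A^{3/5}A_1^{2/5}\big).$$
We use the first bound when $A\le A_1$. When $A\ge A_1$ we use the second, whose last term then dominates.

**Lower bound.** Put
$$d=\min\{\ln n,\ \max\{3\ln s,\ \xi^{-2}\}\},\qquad\xi_1=\min\{\xi_0,\ (\xi^2d)^{1/3}\}.$$
Then $\xi\le\xi_1\le\xi_0$, and $\xi_1^{-5/2}\sqrt d\le\xi^{-7/2}+\xi^{-5/2}\sqrt{3\ln s}$. Since $s\ge C/(\epsilon^2\xi^4)$, Theorem 3.1 applies with $\xi_1$ in place of $\xi_0$. The $\xi_1$-private tester it provides is also $\xi_0$-private.

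As $\xi_1^3\le\xi^2d$, the theorem gives $R\ge c_0\xi_1/\xi$. If $d<\ln n$, then $d\ge\xi^{-2}$, so $\xi_1/\xi=A$. Otherwise $\xi_1/\xi=\min\{A,\ A^{1/3}A_0^{2/3}\}$. ∎

## 6 Proof of the Remaining Lemma

The following facts about the closeness statistic are standard [CDVV14, ASZ18]. We prove them in the form used above.

**Lemma 6.1.** *For signs $v_1,\dots,v_k$ with sum $S$, let $z=(S^2-k)/k$, and let $z=0$ if $k=0$. Appending a sign changes $z$ by at most $3$. If the signs are i.i.d. with mean $\delta$, then*
$$\mathbf E[z]=(k-1)_+\delta^2,\qquad\mathbf{Var}[z]\le2\cdot\mathbf 1[k\ge2]+4\,\mathbf E[z].$$

**Proof:** We have $z=0$ for $k\le1$. For $k\ge1$, appending a sign changes $z$ by
$$\frac{|k(1\pm2S)-S^2|}{k(k+1)}\le\frac{k+3k^2}{k(k+1)}\le3.$$
The quantity $S^2-k=2\sum_{a<a'}v_av_{a'}$ has mean $k(k-1)\delta^2$ and variance
$$2k(k-1)(1-\delta^4)+4k(k-1)(k-2)(\delta^2-\delta^4).$$
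Dividing these by $k$ and $k^2$, respectively, proves the claims. ∎
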